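# Exact and Asymptotically Optimal Differentially Private Tests of Fisher's Sharp Null Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized experiments often record outcomes that cannot be disclosed, so a test of Fisher's sharp null may have to satisfy differential privacy. Sun and Reiter obtain valid tests for binary outcomes by perturbing the two success counts and calibrating against their unknown total. In this article, we show that the confidential randomization distribution can be used instead, at a privacy cost that we determine exactly. This gives a private test of size exactly $\alpha$ and an exactly uniform private $p$-value. Both apply to bounded outcomes in completely randomized, stratified, matched-pair and Bernoulli designs, at every sample size and privacy budget. For completely randomized experiments with small budgets and any allocation ratio, we then find the limiting maximin power over all valid private tests, and the smallest possible loss of power relative to Fisher's test, with its exact constant. Our procedures attain both. No valid test based on the noisy counts attains the smallest loss: in a balanced experiment, every such test asymptotically loses at least twice as much.

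## 1 Introduction

The Fisher randomization test (FRT) assesses the hypothesis that treatment changes no subject's outcome (Fisher 1935). Under this sharp null, the observed outcomes and the design determine the distribution of any statistic. The test is therefore exact without a model for the outcomes.

When the outcomes are confidential, the reference distribution is confidential too. Sun and Reiter (2025) address this problem under differential privacy (DP; Dwork et al. 2006), for binary outcomes in a completely randomized experiment (CRE). They add geometric noise to the success count in each arm. They then choose a critical value that is safe for every total number of successes, or for every total in a confidence set. Their Theorems 3.5, 4.4 and 4.6 show that the resulting tests are $\epsilon$-DP and have Type I error at most $\alpha$. They note that these tests need not be the most powerful.

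Optimal private tests are known for one binomial proportion (Awan and Slavković 2018). More recent work gives asymptotic efficiency one in one-parameter problems under Gaussian DP (Chen, Pasupathy and Awan 2026) and minimax rates for smooth two-sample problems (Kim 2026). Two articles are closest to ours. Kim and Schrab (2025) calibrate a noisy statistic with the confidential permutation distribution, and pay for this by doubling the noise. Awan and Vadhan (2023) study two proportions. They bound the power of unbiased private tests by that of a "semi-private" test, which does not meet the privacy constraint. They also propose an approximately valid test based on noisy counts, which in simulations beats this bound evaluated at budget $\epsilon/\sqrt2$. To our knowledge, the best attainable power has not been identified.

Our first contribution is a sharp privacy analysis of confidential calibration. Let $\pi$ be the largest probability with which any unit is assigned to either arm. Add Laplace noise of scale $1/\eta$ to the treated total, and compare the result with its exact null quantile. The analysis of Kim and Schrab gives budget $\eta$ for this test. We prove that its budget is
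$$\log\{1+\pi(e^{\eta}-1)\},$$
which is about $\eta/2$ in a balanced experiment with small $\eta$ (Section 3.1). A slightly smoothed noise law allows the whole $p$-value to be released (Section 3.2).

Our second contribution is a pair of matching converses, which hold for all valid private tests and all allocation ratios as $\epsilon\to0$. Theorem 4.1 gives the limiting maximin power over finite populations. Theorem 4.2 treats the regime in which the noise is small relative to the randomization error. In suitable units, the least possible loss of power is then $\pi^2$, and our procedures attain it. Every valid test based on the noisy counts loses at least $\pi^2+(1-\pi)^2$.

Section 2 fixes notation, Section 3 presents the procedures, and Section 4 states their optimality. Section 5 gives numerical comparisons, and Section 6 discusses limitations. All proofs are in the supplementary material that follows the references.

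## 2 Background

Section 2.1 describes the testing problem, and Section 2.2 defines the classes of private tests that we compare.

### 2.1 Randomization Tests of the Sharp Null

Unit $i=1,\dots,n$ has potential outcomes $Y_i(1),Y_i(0)\in[0,1]$. Their collection is called the Science, and their means are $\bar Y(1)$ and $\bar Y(0)$. The assignment $Z\in\{0,1\}^n$ follows a known design, and we observe $Y_i=Y_i(Z_i)$. The sharp null is $H_0^{\rm F}:Y_i(1)=Y_i(0)$ for all $i$. Write
$$\pi_i=\Pr(Z_i=1)\in(0,1),\qquad \pi=\max_i\max\{\pi_i,1-\pi_i\},\qquad T_y(z)=\sum_i z_iy_i .$$

A test is a rejection probability $\varphi(z,y)$. It is *valid* if $\mathbb E\varphi(Z,y)\le\alpha$ for every fixed outcome vector $y$, and *exact* if equality always holds.

In a CRE with arm sizes $n_1$ and $n_0$, we have $\pi=\max\{n_1,n_0\}/n$. For binary outcomes, let $n_{11}$ and $n_{01}$ count the successes under treatment and control. If their total is $K$, then $n_{11}$ has a hypergeometric mass function $H_K$ under $H_0^{\rm F}$. The non-private test $\varphi_{\rm F}$ rejects when $n_{11}$ exceeds an integer $c_K$, and randomizes at $n_{11}=c_K$ so as to be exact (Tocher 1950).

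### 2.2 Differential Privacy

As in Sun and Reiter (2025), the assignment is public. Two datasets are neighbors if they share an assignment and differ in one outcome. A mechanism is $\epsilon$-DP if passing to a neighbor multiplies the probability of each event by at most $e^\epsilon$. For a test, this means that
$$\varphi(z,y)\le e^\epsilon\varphi(z,y'),\qquad 1-\varphi(z,y)\le e^\epsilon\{1-\varphi(z,y')\}\tag{1}$$
for all neighbors. Let $\mathcal D_n$ be the class of all valid $\epsilon$-DP tests.

Sun and Reiter release $(n_{11}+\Gamma_1,\ n_{01}+\Gamma_0)$, where the $\Gamma_j$ are independent and $\Pr(\Gamma_j=k)\propto e^{-\epsilon|k|}$ on $\mathbb Z$. Let $\mathcal C_n\subset\mathcal D_n$ consist of the valid tests that are randomized functions of this release. It contains both of their calibrated tests, for every prior and every test statistic.

Throughout, $N$ is standard normal with distribution function $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The variables $L$ and $L'$ have the Laplace density $e^{-|x|}/2$, with distribution function $\Lambda$. The variables $N$, $L$ and $L'$ are independent.

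## 3 DP Tests with Exact Type I Error

This section presents a test at a fixed level (Section 3.1) and a $p$-value (Section 3.2). Both use the following property of the design.

**Definition 3.1.** A design is *single-swap* if, for each $i$, the laws of $Z$ given $Z_i=1$ and given $Z_i=0$ can be coupled so that the second treated set is obtained from the first by removing $i$ and adding at most one other unit.

This is the one-coordinate case of the stochastic covering property of Pemantle and Peres (2014). In a CRE, exchange $i$ with a uniformly chosen control. In a stratified or matched-pair design, make the exchange within the stratum of $i$. In a Bernoulli design, add no unit.

### 3.1 Calibration with the Confidential Randomization Distribution

Let $W$ be independent noise with a positive density $f$ such that $\log f$ is 1-Lipschitz. For $\eta>0$, define
$$X=T_Y(Z)+W/\eta,\qquad G_y(x)=\Pr\{T_y(Z)+W/\eta\le x\},\qquad q_y=G_y^{-1}.\tag{2}$$
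Thus $G_Y$ is the randomization distribution of the noisy statistic. Let $\psi_p(t)=\log(1-p+pe^t)$. Lemma 3.2 bounds the sensitivity of the statistic after its critical value has been subtracted.

**Lemma 3.2.** *In a single-swap design, let $y,y'\in[0,1]^n$ differ in one coordinate. For every $z$ and every $u\in(0,1)$,*
$$\big|\{T_y(z)-q_y(u)\}-\{T_{y'}(z)-q_{y'}(u)\}\big|\le\psi_\pi(\eta)/\eta .$$

Now take $W$ to be Laplace and set
$$\eta=\log\{1+(e^\epsilon-1)/\pi\}.\tag{3}$$
We release $R=X-q_Y(1-\alpha)$ and reject when $R>0$. The two terms of $R$ are not released separately. We call this procedure DP-FRT-exact.

**Theorem 3.3.** *In every single-swap design, for all $\epsilon>0$ and $\alpha\in(0,1)$, the release $R$ is $\epsilon$-DP and DP-FRT-exact is exact. In a CRE with $\alpha\le1/4$, the decision is not $\epsilon'$-DP for any $\epsilon'<\epsilon$, even for binary outcomes.*

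Comparing a noisy statistic with a confidential quantile is the idea of Kim and Schrab (2025). In a CRE, their test with infinitely many permutations, applied to the sensitivity-$1/2$ statistic $T_y(z)-\sum_iy_i/2$, is the test above with $\eta=\epsilon$. Lemma 3.2 is what permits the larger value (3).

The function $\psi_\pi$ also describes privacy amplification by subsampling (Balle, Barthe and Gaboardi 2018). That result needs a secret sample, whereas the treated sample here is public. Our gain arises because raising $y_i$ also raises the critical value, by about $\pi_i$ times as much.

For binary outcomes in a CRE, $G_y(x)=\sum_aH_K(a)\Lambda\{\eta(x-a)\}$. The critical value is then the root of one monotone equation.

### 3.2 An Exactly Uniform DP $p$-value

The natural $p$-value is $\tilde p=1-G_Y(X)$. Its density contains a Jacobian that depends on the confidential outcomes. To control it, we round off the peak of the Laplace density. Take $f(w)\propto\exp(-\sqrt{w^2+\epsilon})$, and let $\eta$ solve
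$$\psi_\pi(\eta)+(1+\epsilon^{-1/2})\,\eta^2/4=\epsilon.\tag{4}$$
We call this procedure DP-FRT-unif. As a test, it rejects when $\tilde p<\alpha$.

**Theorem 3.4.** *In every single-swap design and for every $\epsilon>0$, the release $\tilde p$ is $\epsilon$-DP. It is uniform on $(0,1)$ under every Science satisfying $H_0^{\rm F}$.*

One release therefore serves every level, and $2\min\{\tilde p,1-\tilde p\}$ is an exact two-sided $p$-value.

We have $\pi\eta\le\psi_\pi(\eta)\le\pi\eta+\eta^2/8$ and $|w|\le\sqrt{w^2+\epsilon}\le|w|+\sqrt\epsilon$. Hence, as $\epsilon\to0$, both procedures use a symmetric $f$ and satisfy
$$\pi\eta/\epsilon\to1,\qquad \sup_w\big|2e^{|w|}f(w)-1\big|\to0.\tag{5}$$

## 4 Optimal Power of DP Tests

We now consider a CRE with binary outcomes. Fix $\alpha\in(0,1/2)$ and a base rate $\theta\in(0,1)$. Let $n\to\infty$, let $n_1/n$ converge to a limit in $(0,1)$, and let $\epsilon=\epsilon_n\to0$. Put
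$$m=n_1n_0/n,\qquad \sigma^2=m\theta(1-\theta),\qquad r=(1-\pi)/\pi\to r_*\in(0,1].$$
Competing tests may depend on $\theta$ and on the alternative. Our procedures use neither.

### 4.1 Maximin Power over Finite Populations

Assume $n\epsilon\to\infty$. Let $\omega=\sigma+\pi/\epsilon$, and suppose that
$$\sigma/\omega\to u\in[0,1],\qquad m\tau_n/\omega\to h\in(0,\infty).$$
Privacy noise dominates when $u=0$ and is negligible when $u=1$. Choose any $\delta_n\to0$ with $n\delta_n/\omega\to\infty$. Let $\mathcal A_n$ be the set of Sciences with
$$\bar Y(1)-\bar Y(0)\ge\tau_n,\qquad |\bar Y(1)-\theta|\le\delta_n,\qquad|\bar Y(0)-\theta|\le\delta_n,$$
and let $\underline\beta_n(\varphi)$ be the smallest power of $\varphi$ over $\mathcal A_n$.

For a variable $S$ with a positive density, let $\beta(S)=\Pr(S+h>c)$, where $\Pr(S>c)=\alpha$. Define
$$\beta^*=\beta\{uN+(1-u)L\},\qquad\beta^{\rm c}=\beta\{uN+(1-u)(L+r_*L')\}.$$

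**Theorem 4.1.** *Suppose $\beta^*>1/2$.*

*(i) We have $\sup_{\varphi\in\mathcal D_n}\underline\beta_n(\varphi)\to\beta^*$. Both DP-FRT-exact and DP-FRT-unif satisfy $\underline\beta_n\to\beta^*$.*

*(ii) We have $\limsup_n\sup_{\varphi\in\mathcal C_n}\underline\beta_n(\varphi)\le\beta^{\rm c}$, and $\beta^{\rm c}<\beta^*$ whenever $u<1$.*

The upper bounds do not need $\beta^*>1/2$. Part (i) also holds, with the same proof, for outcomes in $[0,1]$.

### 4.2 The Smallest Loss of Power Relative to the FRT

When $\epsilon\sqrt n\to\infty$, we have $u=1$, and limiting power no longer separates the procedures. We therefore examine the vanishing loss of power itself.

Let the pairs $(Y_i(1),Y_i(0))$ be independent and identically distributed, with means $p_1,p_0\to\theta$ such that $m(p_1-p_0)/\sigma\to h\in(0,\infty)$. Let $\operatorname{Loss}(\varphi)$ be the power of $\varphi_{\rm F}$ minus the power of $\varphi$ at this alternative. Set
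$$\ell_n=\frac{h\,\Phi'(h-z_\alpha)}{\epsilon^2\sigma^2}.$$

**Theorem 4.2.** *Suppose $\epsilon\to0$ and $\epsilon\sqrt n\to\infty$.*

*(i) We have $\inf_{\varphi\in\mathcal D_n}\operatorname{Loss}(\varphi)=\{\pi^2+o(1)\}\ell_n$. Both DP-FRT-exact and DP-FRT-unif have loss $\{\pi^2+o(1)\}\ell_n$.*

*(ii) We have $\inf_{\varphi\in\mathcal C_n}\operatorname{Loss}(\varphi)\ge\{\pi^2+(1-\pi)^2+o(1)\}\ell_n$.*

The budget may tend to zero arbitrarily slowly. By a diagonal argument, the constants therefore hold to any prescribed accuracy for each sufficiently small fixed $\epsilon$ and all large $n$.

### 4.3 Interpreting the Constants

The proof shows that an exact test of the form (2), with asymptotically Laplace noise, loses $\{1+o(1)\}(\epsilon/\eta)^2\ell_n$. This covers the Kim–Schrab calibration, for which $\eta=\epsilon$. It also covers the semi-private test of Awan and Vadhan, which adds geometric and uniform noise to $n_{11}-n_{01}$ and so has $\eta=2\epsilon$. Table 1 collects the results.

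**Table 1.** Asymptotic loss of power, in units of $\ell_n$.

| Procedure | Any allocation | Balanced |
|---|---|---|
| Kim–Schrab calibration | $1$ | $1$ |
| Any valid test from the noisy counts | $\ge\pi^2+(1-\pi)^2$ | $\ge1/2$ |
| DP-FRT-exact and DP-FRT-unif | $\pi^2$ | $1/4$ |
| Best valid $\epsilon$-DP test | $\pi^2$ | $1/4$ |
| Semi-private benchmark (not $\epsilon$-DP) | $1/4$ | $1/4$ |

The semi-private benchmark is thus attainable to this order if and only if the design is asymptotically balanced. In that case, a test based on the noisy counts needs at least $\sqrt2$ times our budget to match our loss. This agrees with the factor that Awan and Vadhan observed in simulations.

## 5 Numerical Illustration

Consider Theorem 4.1 with a balanced design, $u=0$ and $\alpha=0.05$. At $h=\log25$, we have $\beta^*=0.80$. Since $\Pr(L+L'>x)=(2+x)e^{-x}/4$ for $x\ge0$, we have $\beta^{\rm c}\approx0.49$. No prior or calibration applied to the noisy counts can close this gap.

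Table 2 reports the variance of the noise added to $(n_{11}-n_{01})/2$ in a balanced design, at budgets used by Sun and Reiter. These are closed-form variances, not simulated powers.

**Table 2.** Noise variance in a balanced CRE.

| $\epsilon$ | DP-FRT-exact: $2/\eta^2$ | Noisy counts: $1/\{4\sinh^2(\epsilon/2)\}$ | Kim–Schrab: $2/\epsilon^2$ |
|---|---|---|---|
| 0.06 | 147.1 | 277.7 | 555.6 |
| 0.2 | 14.9 | 24.9 | 50 |
| 0.5 | 2.89 | 3.92 | 8 |
| 1 | 0.90 | 0.92 | 2 |

For scale, the randomization variance in their ADAPTABLE example is about 267. At $\epsilon=0.06$, the total variance falls from about 545 to about 415.

## 6 Discussion

For small budgets, the confidential reference distribution can be used with asymptotically no extra noise, and the resulting tests are optimal. Exactness and privacy hold for every $n$ and $\epsilon$. Optimality is proved only for a CRE with a fixed base rate and $\epsilon\to0$. The exact constant at a fixed budget remains open, as does optimality for rare outcomes and for stratified designs.

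The noisy counts keep some advantages. They support effect estimation as well as testing, and for budgets somewhat above one their noise variance is smaller than ours. Also, the second term in (4) matters at moderate budgets, so DP-FRT-exact is preferable to DP-FRT-unif when the level is chosen in advance.

---

# Supplementary Material

Section S.1 collects the tools needed for Section 4. Section S.2 proves the results in the order in which they were stated.

## S.1 Theory Supporting the Power Analysis

In a CRE, replace $Z$ by $1-Z$ and $(Y(1),Y(0))$ by $(1-Y(0),1-Y(1))$. This relabeling exchanges the arm sizes and replaces $\theta$ by $1-\theta$. It preserves the treatment effect, our procedures, and the classes $\mathcal D_n$ and $\mathcal C_n$. For the results of Section 4, we may therefore assume $n_1\le n_0$, splitting into two subsequences if necessary. Then
$$\pi=n_0/n,\qquad r=n_1/n_0,\qquad m=\pi n_1 .$$
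We write $v=\theta(1-\theta)$, $\varsigma=\sigma/\pi$ and $\bar\epsilon=e^\epsilon-1$. Note that $\varsigma^2=n_1v+r^2n_0v$. Total variation distance is denoted by TV.

### S.1.1 Classical Facts

**(F1)** If $A$ is a sum of independent Bernoulli variables with mean $\mu$ and standard deviation $s$, then for an absolute constant $C$,
$$\sup_x\Big|\Pr(A\le x)-\Phi\Big(\frac{x-\mu}s\Big)\Big|\le\frac Cs,\qquad\sup_{j\in\mathbb Z}\Big|s\Pr(A=j)-\Phi'\Big(\frac{j-\mu}s\Big)\Big|\le\frac Cs$$
(see Pitman 1997). Consequently, $\mathrm{TV}(A,\lfloor\mu+sN\rfloor)\to0$ as $s\to\infty$. The law $H_K$ is that of such a sum, with at most $n$ terms (Vatutin and Mikhailov 1982).

**(F2)** In a CRE with $x\in[0,1]^n$, we have $\operatorname{Var}T_x(Z)=m\sum_i(x_i-\bar x)^2/(n-1)$. If this variance tends to infinity, the standardized statistic converges in law to $N$ (Li and Ding 2017, Theorem 1).

**(F3)** If $S$ is symmetric and unimodal and $S'$ is independent of $S$, then $\Pr(|S|>t)\le\Pr(|S+S'|>t)$ for $t>0$ (Anderson 1955).

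Sums of independent centered normal and Laplace variables have symmetric log-concave densities. They are therefore unimodal, and their location families have monotone likelihood ratio.

### S.1.2 Reduction to One Dimension

For $\varphi\in\mathcal D_n$, let $\varphi(a,b)$ be its average over all binary datasets with $(n_{11},n_{01})=(a,b)$. Averaging preserves rejection probabilities when the units are independent and identically distributed. Validity gives
$$\sum_aH_K(a)\varphi(a,K-a)\le\alpha\quad\text{for every }K.\tag{S.1}$$

Changing a uniformly chosen treated failure into a success maps the uniform law on datasets with counts $(a,b)$ to the uniform law on those with counts $(a+1,b)$. Hence $\varphi(a,b)$ and $\varphi(a+1,b)$ satisfy (1) in both orders. We extend $\varphi$ to $\mathbb Z^2$ by clipping its arguments. For $\varphi\in\mathcal C_n$, we instead use its representation
$$\varphi(a,b)=\mathbb E\chi(a+\Gamma_1,b+\Gamma_0),\qquad\chi:\mathbb Z^2\to[0,1].$$
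Both extensions preserve (1).

**Lemma S.1.** *Let $B$ be an integer-valued random variable and let $c$ be real, both possibly depending on $n$. For $t\in\mathbb Z$, put $\zeta(t)=\mathbb E\varphi(t+\lfloor rB+c\rfloor,B)$.*

*(a) If $\varphi\in\mathcal D_n$, there is an $\bar\epsilon$-Lipschitz function $g:\mathbb R\to\mathbb R$ with $\sup_x|\zeta(\lfloor x\rfloor)-\Lambda(g(x))|\le\bar\epsilon$.*

*(b) Suppose $\sup_{|j|\le M/\epsilon}\mathrm{TV}(B+j,B)\to0$ for every $M$, where $j$ ranges over integers. If $\varphi\in\mathcal C_n$, there is a measurable $\bar\chi:\mathbb R\to[0,1]$ such that, uniformly in $x$ and $\varphi$,*
$$\zeta(\lfloor x\rfloor)=\mathbb E\bar\chi\{x+(L+rL')/\epsilon\}+o(1).$$

Part (a) is a Laplace version of Corollary 4.3 of Awan and Vadhan (2023).

*Proof.* (a) Consecutive values of $\zeta$ satisfy (1). If $\zeta$ takes the value 0 or 1, it is constant, and a constant $g$ suffices. Otherwise, let $s\le s'$ be its values at two consecutive integers. By (1), $s'-s\le\bar\epsilon\min\{s,1-s'\}$. Therefore
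$$\Lambda^{-1}(s')-\Lambda^{-1}(s)=\int_s^{s'}\frac{dw}{\min\{w,1-w\}}\le\bar\epsilon .$$
Take $g$ to be the linear interpolation of $\Lambda^{-1}\circ\zeta$, and use $\Lambda'\le1/2$.

(b) Since $\epsilon\Gamma_0$ is tight, $(B+\Gamma_0,\Gamma_0)$ is within $o(1)$ of $(B,\Gamma_0)$ in TV. Hence
$$\zeta(\lfloor x\rfloor)=\mathbb E\chi(k+\Gamma_1+\lfloor rB+c\rfloor,B)+o(1),$$
where $k=\lfloor x\rfloor+\lfloor r(B-\Gamma_0)+c\rfloor-\lfloor rB+c\rfloor$.

Represent $-\Gamma_0=\lfloor E/\epsilon\rfloor-\lfloor E'/\epsilon\rfloor$ and $L'=E-E'$, with $E,E'$ independent standard exponentials. Then $s=x+rL'/\epsilon$ satisfies $|k-s|\le3$. Given $(B,E,E')$, the mass functions of $k+\Gamma_1$ and $\lfloor s+L/\epsilon\rfloor$ thus have ratio $1+O(\epsilon)$ uniformly. The claim follows with $\bar\chi(w)=\mathbb E\chi(\lfloor w\rfloor+\lfloor rB+c\rfloor,B)$. ∎

### S.1.3 The Cost of Blurring a Threshold

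For measurable $\xi:\mathbb R\to[0,1]$, define
$$J_M(\xi)=\int_{-M}^M|x|\,\big|\mathbf 1(x>0)-\xi(x)\big|\,dx.$$

**Lemma S.2.** *Let $S$ have a symmetric unimodal density $f_S$. If $\xi(x)=\mathbb E\chi(x+S)$ with $0\le\chi\le1$, then $J_M(\xi)\ge\frac12\mathbb E\min\{S^2,M^2\}$.*

*Proof.* By Fubini's theorem,
$$J_M(\xi)=\frac{M^2}2-\int\chi(w)\int_0^Mx\{f_S(w-x)-f_S(w+x)\}\,dx\,dw .$$
The inner integral is nonnegative for $w>0$ and nonpositive for $w<0$. So $\chi(w)=\mathbf 1(w>0)$ is a minimizer. Its value is $\int_0^Mx\Pr(|S|>x)\,dx$, which equals the stated bound. ∎

## S.2 Proofs of the Results in the Main Text

### S.2.1 Proof of Lemma 3.2

Let $y$ and $y'$ differ at unit $i$, with $d=y_i'-y_i>0$. Put $p=\pi_i$, and let $y^t$ be $y$ with its $i$th coordinate replaced by $t\in[0,1]$.

Use the coupling of Definition 3.1. Let $A$ be the total outcome of the units other than $i$ in the first treated set. Let $J\in[0,1]$ be the outcome of the added unit, with $J=0$ if there is none. The law of $(A,J)$ does not depend on $t$. With $F$ the distribution function of $W$, we have $G_{y^t}(x)=\mathbb EH(x,t)$, where
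$$H(x,t)=pF\{\eta(x-A-t)\}+(1-p)F\{\eta(x-A-J)\}.\tag{S.2}$$

Fix $(A,J)$, and let $f_1$ and $f_0$ be the values of $f$ at the two arguments in (S.2). Then $|\log(f_1/f_0)|\le\eta|t-J|$. Since $\psi_p'(w)=pe^w/(1-p+pe^w)$, for every $x$ we have
$$1-\psi_{1-p}'(\eta|t-J|)\le-\frac{\partial_tH}{\partial_xH}=\frac{pf_1}{pf_1+(1-p)f_0}\le\psi_p'(\eta|t-J|).\tag{S.3}$$
The function $\psi_p$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. Thus
$$\int_0^1\psi_p'(\eta|t-J|)\,dt=\frac{\psi_p(\eta J)+\psi_p\{\eta(1-J)\}}\eta\le\frac{\psi_p(\eta)}\eta,\tag{S.4}$$
and the same holds with $1-p$ in place of $p$.

Set $s(t)=\int_{y_i}^t\psi_p'(\eta|w-J|)\,dw$. By the upper bound in (S.3), $H(x+s(t),t)$ is nondecreasing in $t$. By (S.4), $s(y_i')\le\psi_p(\eta)/\eta$. If $s$ instead integrates the lower bound in (S.3), then $H(x+s(t),t)$ is nonincreasing and $s(y_i')\ge d-\psi_{1-p}(\eta)/\eta$. Since $H$ increases in $x$, we obtain
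$$H\{x+d-\psi_{1-p}(\eta)/\eta,\ y_i'\}\le H(x,y_i)\le H\{x+\psi_p(\eta)/\eta,\ y_i'\}.$$

These shifts do not depend on $(A,J)$. Take expectations and set $x=q_y(u)$. Then $\Delta=q_{y'}(u)-q_y(u)$ satisfies
$$d-\psi_{1-p}(\eta)/\eta\le\Delta\le\psi_p(\eta)/\eta .$$
Also $0\le\Delta\le d$, because $0\le T_{y'}-T_y\le d$. The quantity to be bounded is $|z_id-\Delta|$. It equals $\Delta$ if $z_i=0$ and $d-\Delta$ if $z_i=1$. Both are at most $\psi_\pi(\eta)/\eta$, since $\psi_p(\eta)$ increases in $p$. ∎

### S.2.2 Proof of Theorem 3.3

Given $(z,y)$, the density of $R$ at $x$ is $\eta f[\eta\{x-T_y(z)+q_y(1-\alpha)\}]$. By Lemma 3.2, its logarithm changes by at most $\psi_\pi(\eta)=\epsilon$ between neighbors. Under $H_0^{\rm F}$, the vector $Y$ is fixed and $X$ has the continuous distribution function $G_Y$. Hence $\Pr(R>0)=\alpha$.

For sharpness, the relabeling in Section S.1 lets us assume $\pi=n_1/n$. At $y=0$, the rejection probability is $\alpha$ for every assignment. Let $y'$ have a single success, at unit $i$. Its rejection probability when $z_i=j$ is $x_j=\Lambda[\eta\{j-q_{y'}(1-\alpha)\}]$.

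Exactness gives $\pi x_1+(1-\pi)x_0=\alpha$, so $x_1\le\alpha/\pi\le1/2$. Since $\Lambda(w)=e^w/2$ for $w\le0$, it follows that $x_1=e^\eta x_0$. At an assignment with $z_i=0$, the two rejection probabilities therefore have ratio $\alpha/x_0=1-\pi+\pi e^\eta=e^\epsilon$. ∎

### S.2.3 Proof of Theorem 3.4

Uniformity follows from the probability integral transform. Given $(z,y)$, the density of $1-\tilde p$ at $u$ is
$$\frac{\eta f[\eta\{q_y(u)-T_y(z)\}]}{G_y'\{q_y(u)\}}.$$
By Lemma 3.2, the logarithm of the numerator changes by at most $\psi_\pi(\eta)$ between neighbors. It remains to control the denominator.

Write $f=e^{-V}$, so that $|V'|\le1$ and $|V''|\le\epsilon^{-1/2}$. In the notation of (S.2), let
$$g_1=\eta\,\mathbb Ef\{\eta(x-A-t)\},\qquad g_0=\eta\,\mathbb Ef\{\eta(x-A-J)\},$$
and put $g=pg_1+(1-p)g_0$ and $\mu=pg_1/g$. Then $\partial_xG_{y^t}=g$ and $\partial_tG_{y^t}=-\mu g$. It follows that $q(t)=q_{y^t}(u)$ has derivative $\mu(q(t),t)$, and that $\partial_tg=-\partial_x(\mu g)$. Consequently,
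$$\frac d{dt}\log g(q(t),t)=-\partial_x\mu=-\mu(1-\mu)\,\partial_x\log(g_1/g_0).\tag{S.5}$$

To bound the last factor, put $D=t-J\in[-1,1]$ and $k(x,s)=\eta\,\mathbb Ef\{\eta(x-A-J-sD)\}$. Thus $k(x,0)=g_0$ and $k(x,1)=g_1$. Let $\mathbb E^*$ be expectation under the law of $(A,J)$ reweighted in proportion to this integrand. Differentiating, with $V'$ and $V''$ evaluated at the argument of $f$, gives
$$\partial_s\partial_x\log k=\eta^2\{\mathbb E^*(DV'')-\operatorname{Cov}^*(V',DV')\}.$$
This is at most $\eta^2(\epsilon^{-1/2}+1)$ in absolute value. Integrating over $s\in[0,1]$ gives the same bound for $|\partial_x\log(g_1/g_0)|$.

Now integrate (S.5) from $y_i$ to $y_i'$, using $\mu(1-\mu)\le1/4$. The logarithm of the denominator changes by at most $(1+\epsilon^{-1/2})\eta^2/4$. By (4), the total change is at most $\epsilon$. ∎

### S.2.4 Proof of Theorem 4.1

We first bound the power of our procedures from below. We then reduce an arbitrary test to a location problem and solve that problem for each class.

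**Step 1: attainment.** Let $S=uN+(1-u)L$. For $x\in[0,1]^n$ with $|\bar x-\theta|\le2\delta_n$, define
$$S_x=\{T_x(Z)-n_1\bar x+W/\eta\}/\omega .$$
By (5), $W/(\eta\omega)$ converges in law to $(1-u)L$. Since $\sum_i(x_i-\bar x)^2\le n\bar x(1-\bar x)$, we have $\operatorname{Var}T_x(Z)\le\{1+o(1)\}\sigma^2$.

Every sequence of such vectors thus has a subsequence along which $S_x$ converges in law to $u'N+(1-u)L$, for some $u'\in[0,u]$. This uses (F2) if $u'>0$ and Chebyshev's inequality if $u'=0$. By (F3) and symmetry, for either sign,
$$\limsup_n\sup_x\Pr(\pm S_x\ge t)\le\Pr(S>t),\qquad t>0.\tag{S.6}$$

Let $c$ be the $1-\alpha$ quantile of $S$. Then $0<c<h$, because $\alpha<1/2<\beta^*$. Fix $\kappa\in(0,h-c)$. By (S.6), for large $n$,
$$q_y(1-\alpha)\le n_1\bar y+\omega(c+\kappa)\quad\text{whenever }|\bar y-\theta|\le2\delta_n .$$
The observed mean $\bar Y$ has expectation within $\delta_n$ of $\theta$ and variance $O(1/n)=o(\delta_n^2)$. So this bound applies to $y=Y$ with probability tending to one, uniformly over $\mathcal A_n$.

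With $x_i=\{n_0Y_i(1)+n_1Y_i(0)\}/n$, direct calculation gives
$$X-n_1\bar Y=m\{\bar Y(1)-\bar Y(0)\}+\omega S_x .$$
The power is therefore at least $\Pr(S_x>c+\kappa-m\tau_n/\omega)-o(1)$. By (S.6) with the minus sign and continuity of the law of $S$,
$$\liminf_n\underline\beta_n\ge\Pr(S>c+\kappa-h).$$
Letting $\kappa\to0$ gives $\liminf_n\underline\beta_n\ge\beta^*$.

**Step 2: averaging over the base rate.** We use an almost flat prior, as in the Hunt–Stein argument. Draw $p$ uniformly from $[\theta-\delta_n/2,\theta+\delta_n/2]$. With independent standard uniforms $U_i$, set
$$Y_i(0)=\mathbf 1(U_i\le p),\qquad Y_i(1)=\mathbf 1(U_i\le p+t).$$
If $t=0$, the sharp null holds. If $t=\tau'=\tau_n\{1+(n\tau_n)^{-1/4}\}$, the Science lies in $\mathcal A_n$ with probability tending to one. This follows from Chebyshev's inequality, because $n\tau_n\to\infty$ and $\tau_n+n^{-1/2}=o(\delta_n)$. Writing $P_t(\varphi)$ for the average rejection probability, we obtain
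$$P_0(\varphi)\le\alpha,\qquad\underline\beta_n(\varphi)\le P_{\tau'}(\varphi)+o(1).\tag{S.7}$$

Given $p$, the two counts are independent binomials. By (F1), their joint law is within $o(1)$ in TV of that of $(\lfloor X_1\rfloor,\lfloor X_0\rfloor)$, where
$$X_1=n_1(p+t)+\sqrt{n_1v}\,N_1,\qquad X_0=n_0p+\sqrt{n_0v}\,N_0,$$
and $N_1,N_0$ are independent standard normals. The variable $D=X_1-rX_0$ does not involve $p$. It is normal with mean $n_1t$ and variance $\varsigma^2$.

Given $(N_0,N_1)$, the variable $X_0$ is uniform on an interval of length $n_0\delta_n\gg\sqrt n$. Hence $(X_0,D)$ is within $o(1)$ in TV of the independent pair $(n_0p,D)$. Put $B=\lfloor n_0p\rfloor$. We have $rn_0p-\lfloor rB\rfloor\in[0,2)$, and a bounded shift changes the law of $D$ by $o(1)$ in TV. It follows that $(n_{01},\,n_{11}-\lfloor rn_{01}\rfloor)$ is within $o(1)$ in TV of $(B,\lfloor D\rfloor)$.

Define $\zeta$ as in Lemma S.1, with this $B$ and with offset zero. Uniformly in $\varphi$,
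$$P_t(\varphi)=\mathbb E\zeta(\lfloor n_1t+\varsigma N\rfloor)+o(1),\qquad t\in\{0,\tau'\}.\tag{S.8}$$

**Step 3: all private tests.** We use the single-crossing argument of Awan and Slavković (2018). Take $g$ from Lemma S.1(a). By (S.7) and (S.8), $\alpha_n=\mathbb E\Lambda\{g(\varsigma N)\}\le\alpha+o(1)$. Choose $k$ so that $\mathbb E\Lambda\{\bar\epsilon(\varsigma N-k)\}=\alpha_n$.

The function $\bar\epsilon(x-k)-g(x)$ is nondecreasing. Therefore $\Delta(x)=\Lambda\{\bar\epsilon(x-k)\}-\Lambda\{g(x)\}$ is nonpositive to the left of some point $x_0$ and nonnegative to its right. Let $\rho$ be the increasing likelihood ratio of $n_1\tau'+\varsigma N$ to $\varsigma N$. Since $\mathbb E\Delta(\varsigma N)=0$,
$$\mathbb E\Delta(n_1\tau'+\varsigma N)=\mathbb E[\Delta(\varsigma N)\{\rho(\varsigma N)-\rho(x_0)\}]\ge0 .$$
Thus
$$P_{\tau'}(\varphi)\le\Pr(n_1\tau'+\varsigma N+L/\bar\epsilon>k)+o(1),\qquad\Pr(\varsigma N+L/\bar\epsilon>k)=\alpha_n .$$
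After multiplication by $\pi/\omega$, the shift tends to $h$ and the noise tends in law to $S$. Hence $\underline\beta_n(\varphi)\le\beta^*+o(1)$ uniformly over $\mathcal D_n$. Together with Step 1, this proves (i).

**Step 4: tests based on the noisy counts.** Since $n_0\delta_n\epsilon\to\infty$, Lemma S.1(b) applies. Up to $o(1)$, (S.8) is then the rejection probability of a test in the location family $n_1t+\varsigma N+(L+rL')/\epsilon$. A threshold test is most powerful in this family. Rescaling as in Step 3 gives the bound $\beta^{\rm c}$.

Finally, let $u<1$. The test defining $\beta^{\rm c}$ can be viewed as a randomized level-$\alpha$ test of $S$ against $S+h$, with $L'$ as the randomizer. Its rejection probability lies strictly between 0 and 1 everywhere. By the necessity part of the Neyman–Pearson lemma, it could be most powerful only if the likelihood ratio were almost everywhere constant. This is impossible for $h>0$, so $\beta^{\rm c}<\beta^*$. ∎

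### S.2.5 Proof of Theorem 4.2

We bound the loss by a sum of nonnegative terms, so that approximations with small relative error suffice.

**Step 1: a formula for the loss.** Let $Q(a,b)$ be the mass function of the counts under the alternative. Let $\lambda$ be the log odds ratio of $p_1$ to $p_0$, so that $\lambda\sigma\to h$. The law $H_K$ has mean and variance
$$\mu_K=(1-\pi)K,\qquad\sigma_K^2=\frac{mK(n-K)}{n(n-1)}.$$
Given $a+b=K$, the law of $a$ under $Q$ is $H_K(a)e^{\lambda(a-\mu_K)}/C_K$, where $C_K$ is the normalizing constant. Define
$$w(a,b)=Q(a,b)\{1-e^{-\lambda(a-c_{a+b})}\}.$$

On each diagonal $a+b=K$, the function $Q-w$ is a positive multiple of $H_K$. By (S.1), $\sum(Q-w)(\varphi_{\rm F}-\varphi)\ge0$. Moreover, $\varphi_{\rm F}=1$ where $w>0$, and $\varphi_{\rm F}=0$ where $w<0$. Therefore
$$\operatorname{Loss}(\varphi)\ge\sum_{a,b}|w|\,|\varphi_{\rm F}-\varphi|.\tag{S.9}$$
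For an exact test, equality holds on each diagonal.

Let $K_0=n_1p_1+n_0p_0$, and call $K$ typical if $|K-K_0|\le n^{2/3}$. By Hoeffding's inequality, the other values have total probability $o(1/n)=o(\ell_n)$. Uniformly over typical $K$, (F1) gives
$$\sigma_K/\sigma\to1,\qquad c_K=\mu_K+z_\alpha\sigma_K+O(1),\qquad C_K\to e^{h^2/2}.\tag{S.10}$$
The last limit also uses uniform integrability, which follows from Hoeffding's bound $\sum_aH_K(a)e^{2\lambda(a-\mu_K)}\le e^{n\lambda^2/2}=O(1)$.

**Step 2: attainment.** This step uses only that $\eta\to0$, that $\eta\sigma\to\infty$, and that $f$ is symmetric and satisfies the second limit in (5).

Let $q_K$ be the critical value of $X$ for a typical total $K$. Apply (F1) conditionally on $W$, and then Taylor's theorem with $\mathbb EW=0$. This gives
$$1-\alpha=\Phi\{(q_K-\mu_K)/\sigma_K\}+O\{\sigma^{-1}+(\eta\sigma)^{-2}\}.$$
With (S.10), it follows that $\eta(q_K-c_K)=O\{\eta+(\eta\sigma)^{-1}\}\to0$. Hence, at $a=c_K+j$ and uniformly in $j\ne0$,
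$$|\varphi_{\rm F}-\varphi|=\{1+o(1)\}e^{-\eta|j|}/2.$$
The conditional loss given $K$ is therefore
$$\{1+o(1)\}\frac{e^{\lambda(c_K-\mu_K)}}{C_K}\sum_jH_K(c_K+j)\,|e^{\lambda j}-1|\,\frac{e^{-\eta|j|}}2 .$$

The factor before the sum tends to $e^{hz_\alpha-h^2/2}$. By (F1), $\sigma H_K(c_K+j)$ is bounded, and it tends to $\Phi'(z_\alpha)$ uniformly over $|j|\le M/\eta$ for each $M$. Also $|e^{\lambda j}-1|\le\lambda|j|e^{\lambda|j|}$ and $\lambda/\eta\to0$. Dominated convergence on the scale $\eta j$ shows that the sum is $\{1+o(1)\}\Phi'(z_\alpha)\lambda/(\sigma\eta^2)$. Averaging over $K$ gives
$$\operatorname{Loss}(\varphi)=\{1+o(1)\}\frac{h\,\Phi'(h-z_\alpha)}{\eta^2\sigma^2}.$$
By (5), this equals $\{\pi^2+o(1)\}\ell_n$ for both of our procedures.

**Step 3: localizing an arbitrary test.** Fix $M>0$. Error terms in this step may depend on $M$, but not on $\varphi$. Put $c=z_\alpha\sigma_{K_0}/\pi$, where the formula for $\sigma_K$ is evaluated at the real number $K_0$. Retain in (S.9) only the points with
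$$b\in I=\{b:|b-n_0p_0|\le M\sqrt n\},\qquad a=t+\lfloor rb+c\rfloor,\qquad|t|\le M/\epsilon .$$
At these points, $K=a+b=K_0+O(\sqrt n)$, so $\sigma_K=\sigma_{K_0}+O(1)$. By (S.10),
$$a-c_K=\pi(a-rb-c)+O(1)=\pi t+O(1).$$
Thus $\varphi_{\rm F}=\mathbf 1(t>0)$ once $|t|$ exceeds a constant.

Let $Q_b=Q(\lfloor rb+c\rfloor,b)$. Since $1/\epsilon=o(\sqrt n)$, (F1) gives, uniformly on the retained points,
$$|w(a,b)|\ge\{1+o(1)\}\,Q_b\,\lambda\pi\{|t|-O(1)\}.$$

Also by (F1), $\sum_{b\in I}Q_b$ is asymptotic to the integral of
$$\frac1{v\sqrt{n_1n_0}}\,\Phi'\Big(\frac{rx+c-n_1p_1}{\sqrt{n_1v}}\Big)\,\Phi'\Big(\frac{x-n_0p_0}{\sqrt{n_0v}}\Big)$$
over $|x-n_0p_0|\le M\sqrt n$. The integral over the whole line is the density of $n_1(p_1-p_0)+\varsigma N$ at $c$, which is $\{\Phi'(h-z_\alpha)+o(1)\}/\varsigma$. The integrand is proportional to a normal density with mean $n_0p_0+O(\sqrt n)$ and standard deviation of order $\sqrt n$, neither depending on $M$. Hence
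$$\sum_{b\in I}Q_b\ge\{k_M+o(1)\}\Phi'(h-z_\alpha)/\varsigma,$$
for constants $k_M$ that tend to 1 as $M\to\infty$.

Let $B$ have mass proportional to $Q_b$ on $I$, define $\zeta$ as in Lemma S.1, and put $\xi(x)=\zeta(\lfloor x/\epsilon\rfloor)$. Sum the retained terms over $b$ and then over $t$. Since $\lambda\pi/\varsigma\sim\pi^2h/\sigma^2$, we obtain
$$\operatorname{Loss}(\varphi)\ge\pi^2\ell_n\{k_MJ_M(\xi)-o(1)\}.\tag{S.11}$$

**Step 4: the two lower bounds.** Let $\varphi\in\mathcal D_n$, take $g$ from Lemma S.1(a), and put $\gamma=\bar\epsilon/\epsilon\to1$. Then $g(x/\epsilon)\le g(0)+\gamma x$ for $x>0$, and the reverse inequality holds for $x<0$. Therefore $J_M(\xi)\ge J_M(\xi_0)-o(1)$, where
$$\xi_0(x)=\Lambda\{g(0)+\gamma x\}=\Pr\{x+L/\gamma>-g(0)/\gamma\}.$$
Lemma S.2 yields $J_M(\xi)\ge\frac12\mathbb E\min\{L^2,M^2\}-o(1)$. In (S.11), let $n\to\infty$ and then $M\to\infty$. Since $\mathbb EL^2=2$, we obtain $\operatorname{Loss}(\varphi)\ge\{\pi^2-o(1)\}\ell_n$ uniformly over $\mathcal D_n$. Together with Step 2, this proves (i).

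Now let $\varphi\in\mathcal C_n$. Up to a factor $1+o(1)$, the mass function of $B$ is a truncated normal density on the scale $\sqrt n$. Shifts of order $1/\epsilon=o(\sqrt n)$ change its law by $o(1)$ in TV, so Lemma S.1(b) applies. Lemma S.2 then gives
$$J_M(\xi)\ge\tfrac12\mathbb E\min\{(L+rL')^2,M^2\}-o(1).$$
Taking the same limits in (S.11) gives the constant $\pi^2(1+r^2)=\pi^2+(1-\pi)^2$. This proves (ii). ∎
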